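\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\bias}{\operatorname{Bias}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\w}{\overline{\overline w}}

\title{A Short Proof of the Risk Bounds for Local SGD\\ in Overparameterized Linear Regression}
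\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Nguyen, Kirst and M\"ucke bounded the excess risk of distributed constant stepsize SGD (DSGD) in overparameterized linear regression. We give a self-contained proof of their theorem in about one page. Orthogonality of the gradient errors reduces the problem to one number, the average noise level along the trajectory. The usual expansion of the squared distance to the optimum then bounds this number. The proof needs no recursion for the covariance of the iterates or its diagonal, and no separate analysis of bias and variance. It keeps the original assumptions and stepsize range, loses nothing in the constants, and improves one term by a factor of twice the number of nodes. A lower bound that matches every term follows from the same starting point.
\end{abstract}

\section{INTRODUCTION}

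Averaged stochastic gradient descent (SGD) with a constant stepsize can generalize well without an explicit penalty, even when the dimension exceeds the sample size. The theory of iterate averaging goes back to \cite{PJ92}, and finite sample guarantees for least squares were developed in \cite{BM13,DB16,JKK18}. Zou, Wu, Braverman, Gu and Kakade \cite{ZWB21} obtained sharp bounds in terms of the whole spectrum of the Hessian. They follow the covariance operators of a bias process and a variance process, using a calculus of linear maps on positive operators.

In distributed learning the sample is split among several nodes, and the local estimates are averaged once at the end. See \cite{ZDW15} for ridge regression and \cite{JKK18} for SGD in finite dimension. Nguyen, Kirst and M\"ucke \cite{NKM22} carried the bounds of \cite{ZWB21} over to this setting. Their proof imports the two single machine estimates of \cite{ZWB21}, and most of the work lies in those estimates.

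Two later papers revisit the single machine analysis. Meterez et al.\ \cite{MMO25} simplify it by following only the diagonals of the covariances. Zhao, Li and Gu \cite{ZLG26} sharpen it for tail averaging, using an exact identity along the trajectory and a convolution estimate for the feedback of the noise. These are the closest works that we know of, and we compare them with our argument in Section~\ref{sec:discussion}.

\paragraph{Contributions.}
We prove the main theorem of \cite{NKM22}, their DSGD upper bound, from two classical ingredients. One is the representation of the averaged iterate as a deterministic term plus a martingale \cite{PJ92}. The other is the telescoping sum of squared distances to the optimum, used for least squares in \cite{BM13}. Our observation is that the same scalar controls the noise in both, so that the proof closes with one linear inequality for that scalar. This treats the initial error and misspecified label noise together. The resulting bound is stronger than the one in \cite{NKM22}, and we also recover their lower bound with an additional term. The proofs invoke no result from the literature on SGD.

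\paragraph{Organization.}
Section~\ref{sec:setup} describes the model and the algorithm. Section~\ref{sec:main} states the bounds and relates them to earlier work. Appendix~\ref{app} contains the complete proofs.

\paragraph{Notation.}
The bounded operators on a Hilbert space $\cH$ form the space $\cL(\cH)$. We write $u\otimes u=\inner{\cdot,u}u$, and $\bA\preceq\bA'$ if $\bA'-\bA$ is positive semidefinite (PSD). For PSD $\bA$ we put $\|u\|_{\bA}^2=\inner{u,\bA u}$. A dagger denotes the pseudoinverse.

\section{SETUP}
\label{sec:setup}

We work in the framework of \cite{NKM22}.

\subsection{SGD and linear regression}

Let $\cH$ be a real separable Hilbert space and let $(x,y)$ be a random element of $\cH\times\mathbb R$. The risk
\[ L(w)=\tfrac12\,\E[(y-\inner{w,x})^2] \]
is taken to be finite and to attain its minimum. Let $w^*$ be the minimizer of least norm and put $\epsilon=y-\inner{w^*,x}$. First order optimality gives
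\begin{equation}
\label{eq:normal}
\E[\epsilon x]=0,\qquad L(w)-L(w^*)=\tfrac12\,\E[\inner{w-w^*,x}^2].
\end{equation}
Given independent copies $(x_t,y_t)$ of $(x,y)$, a deterministic starting point $w_1$ and a stepsize $\gamma>0$, SGD computes
\begin{equation}
\label{eq:sgd}
w_{t+1}=w_t-\gamma(\inner{w_t,x_t}-y_t)\,x_t .
\end{equation}

\subsection{Local SGD}

A sample of $n$ independent pairs is split among $M$ nodes, each receiving $N=n/M$ of them. Node $m$ runs \eqref{eq:sgd} on its own data from the common point $w_1$ and produces iterates $w_t^{(m)}$. The DSGD estimator and its excess risk are
\[
\w_M=\frac1M\sum_{m=1}^M\frac1N\sum_{t=1}^N w_t^{(m)},\qquad \cE=\E[L(\w_M)]-L(w^*).
\]
The theorem of \cite{NKM22} is phrased in terms of two special cases of $\cE$. The quantity $\bias(\w_M)$ is the value of $\cE$ when every label $y_t$ is replaced by $\inner{w^*,x_t}$. The quantity $\var(\w_M)$ is the value of $\cE$ when the labels are kept and the starting point is replaced by $w^*$. The errors $w_t-w^*$ of these two runs are the bias and variance processes of \cite[Appendix A.1]{NKM22}.

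\section{MAIN RESULTS}
\label{sec:main}

We begin with the operators and hypotheses used in \cite{NKM22}.

\begin{definition}
The second moment operator, the fourth moment map $\bM:\cL(\cH)\to\cL(\cH)$ and the noise covariance are
\[
\bH=\E[x\otimes x],\qquad \bM(\bA)=\E[\inner{x,\bA x}\,x\otimes x],\qquad \bS=\E[\epsilon^2\,x\otimes x].
\]
\end{definition}

\begin{assumption}[Second Moment Condition]
\label{ass:second}
$\tr[\bH]<\infty$, and $\E[y^2\mid x]<\infty$ almost surely.
\end{assumption}

\begin{assumption}[Fourth Moment Condition]
\label{ass:fourth}
For some $\tau>0$, every PSD $\bA$ satisfies $\bM(\bA)\preceq\tau\tr[\bH\bA]\,\bH$.
\end{assumption}

\begin{assumption}[Noise Condition]
\label{ass:noise}
The number $\sigma^2=\|\bH^{-1/2}\bS\bH^{-1/2}\|$ is finite, so that $\bS\preceq\sigma^2\bH$.
\end{assumption}

The noise may depend on $x$, and $\E[\epsilon\mid x]$ need not vanish. Since $w^*$ and almost surely $x$ are orthogonal to $\ker\bH$, we may replace $\cH$ by $(\ker\bH)^\perp$. Then $\bH$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Set
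\[
\bI_{0:k}=\sum_{j\le k}e_j\otimes e_j,\qquad
\bH_{0:k}=\sum_{j\le k}\lambda_j\,e_j\otimes e_j,\qquad
\bH_{k:\infty}=\bH-\bH_{0:k}.
\]
The effective dimension is $k^*=\max\{k:\lambda_k\ge M/(\gamma n)\}$, with $k^*=0$ if the set is empty. Our bounds involve three quantities:
\begin{align*}
B(u)&=\frac{M^2}{\gamma^2n^2}\|u\|^2_{\bH^\dagger_{0:k^*}}+\|u\|^2_{\bH_{k^*:\infty}},\\
W(u)&=\frac{M}{\gamma n}\|u\|^2_{\bI_{0:k^*}}+\|u\|^2_{\bH_{k^*:\infty}},\\
V&=\frac{k^*}{n}+\gamma^2\frac{n}{M^2}\sum_{j>k^*}\lambda_j^2 .
\end{align*}
The last one is called $V_{k^*}(n,M)$ in \cite{NKM22}.

\subsection{Upper Bound}

The following theorem and its corollary are proved in Appendix~\ref{app:upper}.

\begin{theorem}[DSGD Upper Bound]
\label{thm:upper}
Let Assumptions \ref{ass:second}, \ref{ass:fourth} and \ref{ass:noise} hold, and let $\gamma<1/(\tau\tr[\bH])$. For every starting point $w_1$, with $u=w_1-w^*$,
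\[
\cE\;\le\;\frac12B(u)+\frac{\sigma^2+\tau W(u)}{1-\gamma\tau\tr[\bH]}\cdot V .
\]
\end{theorem}

\begin{corollary}[Bias and Variance]
\label{cor:main}
Under the same hypotheses and with $w_1=0$, we have $\cE\le2\bias(\w_M)+2\var(\w_M)$, where
\[
\bias(\w_M)\le\frac12B(w^*)+\frac{\tau W(w^*)}{1-\gamma\tau\tr[\bH]}\cdot V,
\qquad
\var(\w_M)\le\frac{\sigma^2}{1-\gamma\tau\tr[\bH]}\cdot V .
\]
\end{corollary}

This contains the main theorem of \cite[Section 3.1]{NKM22}. The hypotheses, the decomposition and the variance bound are identical to theirs. Their bound on the bias is
\[
B(w^*)+\frac{2\tau M^2\bigl(\|w^*\|^2_{\bI_{0:k^*}}+\gamma\frac nM\|w^*\|^2_{\bH_{k^*:\infty}}\bigr)}{\gamma n(1-\gamma\tau\tr[\bH])}\cdot V
\;=\;B(w^*)+2M\cdot\frac{\tau W(w^*)}{1-\gamma\tau\tr[\bH]}\cdot V .
\]
Corollary~\ref{cor:main} divides the first term by $2$ and the second by $2M$.

\subsection{Lower Bound}

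For the converse we use the two hypotheses of \cite[Section 3.2]{NKM22}.

\begin{assumption}[Fourth Moment Lower Bound]
\label{ass:lower}
For some $\theta>0$, every PSD $\bA$ satisfies $\bM(\bA)-\bH\bA\bH\succeq\theta\tr[\bH\bA]\,\bH$.
\end{assumption}

\begin{assumption}[Well-Specified Noise]
\label{ass:well}
$\tr[\bH]<\infty$, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$.
\end{assumption}

In this case $\bS=\sigma^2\bH$, so Assumption~\ref{ass:noise} holds with the same $\sigma$.

\begin{theorem}[DSGD Lower Bound]
\label{thm:lower}
Let Assumptions \ref{ass:lower} and \ref{ass:well} hold, and let $\gamma\le1/\lambda_1$ and $n/M\ge2$. For every starting point $w_1$, with $u=w_1-w^*$,
\[
\cE\;\ge\;\frac16B(u)+\frac{\sigma^2+\theta W(u)}{100}\cdot V .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $w_1=0$ recovers the lower bound $\frac{M-1}{100M}B(w^*)+\frac{\sigma^2}{100}V$ of \cite{NKM22}. Their statement lists no conditions on $\gamma$ and $n/M$, but the propositions that prove it assume $\gamma<1/\lambda_1$ and $n/M\ge500$. The case $n/M=1$ has to be excluded, since then $w_1=w^*=0$ gives $\cE=0$.

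\subsection{Discussion}
\label{sec:discussion}

\noindent{\bf The idea of the proof.}
Consider the average noise level on one node,
\[ q=\sigma^2+\frac\tau N\sum_{t=1}^N\E\|w_t-w^*\|_\bH^2 . \]
Averaged over time, the stochastic gradient has second moment at most $2q\lambda_j$ in direction $e_j$. We insert this bound once into the martingale representation and once into the distance identity, and obtain
\[
\cE\le\tfrac12B(u)+qV,\qquad q\le\sigma^2+\tau W(u)+\gamma\tau\tr[\bH]\,q .
\]
Theorem~\ref{thm:upper} follows at once. The factor $2$ in $2q\lambda_j$ comes from $(a-b)^2\le2a^2+2b^2$, which removes any correlation between label noise and sampling noise. In the first inequality it cancels against the $\frac12$ in the risk. In the second it cancels against the $2$ in the cross term of a square. Treating both kinds of noise together therefore does not shrink the stepsize range.

\medskip
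\noindent{\bf Comparison to the covariance method.}
The proofs in \cite{ZWB21,MMO25} expand the risk over pairs of iterates, so they need bounds on the second moments of the iterates in every eigendirection. In \cite{ZWB21} these come from maps on PSD operators, their inverses and stationary covariances. In \cite{MMO25} they come from a coupled vector recursion. The bias part requires a further recursion for partial sums, and the variance part a Sherman--Morrison inversion. That paper is written for Gaussian design with independent noise, remarks that other designs can be handled, and has larger constants.

Our estimate \eqref{eq:energy} has a noiseless counterpart in \cite[Lemmas 3 and 4]{MMO25}, including the idea of keeping the final distance and comparing it with gradient descent. There it is one step in solving the vector recursion for the bias. Here, applied to the noisy iterates, it is the only estimate on the iterates that is needed.

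\medskip
\noindent{\bf Comparison to the feedback method.}
The exact identity of \cite{ZLG26} uses the same averaging weights as our Lemma~\ref{lem:identity}, and we claim no novelty for that lemma. Those authors retain the bias and variance processes. They control repeated fourth moment interactions by convolving the weights with the kernel $h\mapsto\sum_j\lambda_j^2(1-\gamma\lambda_j)^{2h}$, which leads to a feedback coefficient that must be bounded in turn. For full averaging on one machine with $\gamma\le1/(2\lambda_1)$, this gives bounds of the same form as ours, including a lower bound for all $N\ge2$. Their method also yields sharp results for tail averaging, which we do not consider. For the theorem at hand, one telescoping sum replaces the kernel, the feedback coefficient and the two processes.

\medskip
\noindent{\bf Comparison to the original DSGD bounds.}
In \cite{NKM22} the global bias is bounded by the local one through convexity. This ignores that the fluctuations of the bias process are independent across nodes. We use instead the standard fact that averaging $M$ independent copies preserves the mean and divides the variance by $M$; see \cite[Section 2]{Kah26} for the same use. This accounts for the factor $M$ that we gain. When both sets of assumptions hold, $n/M\ge2$ and $\gamma\tau\tr[\bH]\le\frac12$, Theorems \ref{thm:upper} and \ref{thm:lower} agree up to a factor depending only on $\tau/\theta$. The additional condition under which the bounds are matched in \cite{NKM22}, namely that $\tau MW(w^*)$ stays bounded, is not needed.

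\section{Summary}

The excess risk of DSGD is controlled by the risk of averaged gradient descent and by the average noise level along a local trajectory. The distance identity for SGD bounds that level directly. This proves the upper bound of \cite{NKM22} in a stronger form, which is of the correct order in every term under their lower bound assumptions.

\appendix

\section{PROOFS SECTION 3 (BOUNDS FOR DSGD)}
\label{app}

A subscript $j$ on a vector denotes its coordinate along $e_j$. Put
\[ \mu_j=\min\{1,\gamma N\lambda_j\},\qquad \phi_j(s)=1-(1-\gamma\lambda_j)^s\quad(s=0,1,2,\dots). \]
Since $\mu_j=1$ exactly when $j\le k^*$,
\begin{equation}
\label{eq:BWV}
B(u)=\sum_j\frac{\mu_j^2u_j^2}{\gamma^2N^2\lambda_j},\qquad
W(u)=\frac1{\gamma N}\sum_j\mu_ju_j^2,\qquad
V=\frac1n\sum_j\mu_j^2 .
\end{equation}

\subsection{Proofs Upper Bound}
\label{app:upper}

\subsubsection{Risk Identity}

Fix a node and drop its index. With $\epsilon_t=y_t-\inner{w^*,x_t}$, define the error, the stochastic gradient and the gradient error by
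\[
\eta_t=w_t-w^*,\qquad g_t=(\inner{\eta_t,x_t}-\epsilon_t)\,x_t,\qquad \xi_t=\bH\eta_t-g_t .
\]
Then $\eta_1=u$ and
\begin{equation}
\label{eq:rec}
\eta_{t+1}=\eta_t-\gamma g_t=(\bI-\gamma\bH)\eta_t+\gamma\xi_t .
\end{equation}
The pair $(x_t,y_t)$ is independent of the first $t-1$ pairs, which determine $\eta_t$. Hence $\E\|g_t\|^2\le2\|\bM(\bI)\|\,\E\|\eta_t\|^2+2\sigma^2\tr[\bH]$, and by induction all these vectors are square integrable. By \eqref{eq:normal}, the conditional mean of $g_t$ given the first $t-1$ pairs is $\bH\eta_t$. So the $\xi_t$ are martingale differences, and $\E\eta_t=(\bI-\gamma\bH)^{t-1}u$.

\begin{lemma}
\label{lem:identity}
Under the hypotheses of either theorem,
\[
2\cE=\sum_j\frac{\phi_j(N)^2u_j^2}{\gamma^2N^2\lambda_j}
+\frac1{nN}\sum_j\sum_{t=1}^N\phi_j(N-t)^2\,\frac{\E\xi_{t,j}^2}{\lambda_j}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
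By \eqref{eq:rec}, $\eta_t=(\bI-\gamma\bH)^{t-1}u+\gamma\sum_{s<t}(\bI-\gamma\bH)^{t-1-s}\xi_s$. Summing the geometric series gives
\[
\frac1N\sum_{t=1}^N\eta_{t,j}=\frac{\phi_j(N)}{\gamma N\lambda_j}\,u_j+\frac1{N\lambda_j}\sum_{t=1}^N\phi_j(N-t)\,\xi_{t,j}.
\]
The first term is deterministic, and the remaining terms are centered and uncorrelated. Averaging over the $M$ independent nodes keeps the mean and divides the variance by $M$. Now use $2\cE=\sum_j\lambda_j\E[(\w_M-w^*)_j^2]$, which follows from \eqref{eq:normal}, and $MN=n$.
\end{proof}

\subsubsection{Upper Bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assumption~\ref{ass:fourth} with $\bA=z\otimes z$ gives
\begin{equation}
\label{eq:fourth}
\E[\inner{z,x}^2\inner{e_j,x}^2]\le\tau\|z\|_\bH^2\,\lambda_j\qquad(z\in\cH).
\end{equation}
For $z=e_1$ and $j=1$ the left side is at least $\lambda_1^2$. Thus $\tau\ge1$, and so $\gamma\lambda_1<1$. By Bernoulli's inequality, $0\le\phi_j(s)\le\min\{1,s\gamma\lambda_j\}$. In particular $\phi_j(s)\le\mu_j$ for $s\le N$, and $\phi_j(2N)\le2\mu_j$.

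Define the finite numbers
\[ r=\frac1N\sum_{t=1}^N\E\|\eta_t\|_\bH^2,\qquad q=\sigma^2+\tau r . \]
Subtracting a conditional mean does not increase a second moment. Together with $(a-b)^2\le2a^2+2b^2$, inequality \eqref{eq:fourth} and $\bS\preceq\sigma^2\bH$, this gives
\begin{equation}
\label{eq:noise}
\sum_{t=1}^N\E\xi_{t,j}^2\le\sum_{t=1}^N\E g_{t,j}^2
\le\sum_{t=1}^N2\bigl(\tau\,\E\|\eta_t\|_\bH^2+\sigma^2\bigr)\lambda_j=2Nq\lambda_j .
\end{equation}
Lemma~\ref{lem:identity} and \eqref{eq:BWV} now yield
\begin{equation}
\label{eq:reduction}
\cE\le\tfrac12B(u)+qV .
\end{equation}

To bound $q$, expand the square in $\eta_{t+1}=\eta_t-\gamma g_t$:
\[
\E\|\eta_{t+1}\|^2=\E\|\eta_t\|^2-2\gamma\,\E\|\eta_t\|_\bH^2+\gamma^2\,\E\|g_t\|^2 .
\]
We sum over $t\le N$, and then apply Jensen's inequality $\E\|\eta_{N+1}\|^2\ge\|(\bI-\gamma\bH)^Nu\|^2$ and the sum of \eqref{eq:noise} over $j$:
\begin{align}
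2\gamma Nr&=\|u\|^2-\E\|\eta_{N+1}\|^2+\gamma^2\sum_{t=1}^N\E\|g_t\|^2\notag\\
&\le\sum_j\phi_j(2N)\,u_j^2+2\gamma^2Nq\tr[\bH]
\;\le\;2\gamma N\bigl(W(u)+\gamma q\tr[\bH]\bigr).\label{eq:energy}
\end{align}
Therefore $q=\sigma^2+\tau r\le\sigma^2+\tau W(u)+\gamma\tau\tr[\bH]\,q$. Solving for $q$ and substituting into \eqref{eq:reduction} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The noiseless labels $\inner{w^*,x}$ satisfy the assumptions with the same $\bH$, $\tau$ and $w^*$, and with $\sigma=0$. Theorem~\ref{thm:upper} with $u=-w^*$ therefore gives the bias bound. With the original labels and $u=0$ it gives the variance bound. Finally, for fixed covariates the recursion \eqref{eq:rec} is linear in $(u,\epsilon_1,\dots,\epsilon_N)$. So $\w_M-w^*$ is the sum of the errors of these two runs, and $\|a+b\|_\bH^2\le2\|a\|_\bH^2+2\|b\|_\bH^2$ gives the decomposition.
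\end{proof}

\subsection{Proofs Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We bound each factor in Lemma~\ref{lem:identity} from below. Since $\gamma\lambda_j\le1$, we have $\phi_j(s)\ge1-\exp(-s\mu_j/N)$. Put $c=1-\exp(-1)$. Concavity of $a\mapsto1-\exp(-a)$ gives
\begin{equation}
\label{eq:philower}
\phi_j(s)\ge c\,\mu_j\,\frac sN\quad(0\le s\le N),\qquad
\phi_j(2N)\ge(1-\exp(-2))\,\mu_j\ge0.86\,\mu_j .
\end{equation}

Next write $\xi_t=(\bH-x_t\otimes x_t)\eta_t+\epsilon_tx_t$. The two summands are uncorrelated, because $\epsilon_t$ is centered and independent of $(x_t,\eta_t)$. Conditioning on $\eta_t$ and applying Assumption~\ref{ass:lower} to $\bA_t=\eta_t\otimes\eta_t$, we get
\[
\E\xi_{t,j}^2=\E\inner{e_j,(\bM(\bA_t)-\bH\bA_t\bH)e_j}+\sigma^2\lambda_j
\ge\bigl(\theta\,\E\|\eta_t\|_\bH^2+\sigma^2\bigr)\lambda_j\ge p_t\lambda_j .
\]
Here $p_t=\sigma^2+\theta\|(\bI-\gamma\bH)^{t-1}u\|_\bH^2$, and the last step is Jensen's inequality. By Lemma~\ref{lem:identity}, \eqref{eq:BWV} and \eqref{eq:philower},
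\[
2\cE\ge c^2B(u)+c^2V\cdot\frac1N\sum_{t=1}^N\Bigl(1-\frac tN\Bigr)^2p_t .
\]
Both $(1-t/N)^2$ and $p_t$ are nonincreasing in $t\le N$. By Chebyshev's sum inequality, the average of their product is at least the product of their averages. For $N\ge2$ these averages satisfy
\begin{align*}
\frac1N\sum_{t=1}^N\Bigl(1-\frac tN\Bigr)^2&=\frac16\Bigl(1-\frac1N\Bigr)\Bigl(2-\frac1N\Bigr)\ge\frac18,\\
\frac1N\sum_{t=1}^Np_t&=\sigma^2+\theta\sum_j\frac{\phi_j(2N)\,u_j^2}{\gamma N(2-\gamma\lambda_j)}\ge\sigma^2+0.43\,\theta W(u).
\end{align*}
Hence
\[ \cE\ge\frac{c^2}{2}B(u)+\frac{0.43\,c^2}{16}\bigl(\sigma^2+\theta W(u)\bigr)V . \]
Since $c^2>0.39$, the two constants exceed $\frac16$ and $\frac1{100}$ respectively.
\end{proof}

\end{document}
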